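\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title[A logarithmic integral criterion for total controllability]{A logarithmic integral criterion for total controllability of impulsive Schr\"odinger equations with memory from periodic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, non-instantaneous impulse, memory kernel, logarithmic integral, Schr\"odinger equation}
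\subjclass[2020]{93B05, 93B07, 34K45, 35Q41}

\begin{abstract}
Kumar, Singh, Arora and Dabas proved total controllability of functional integro-differential equations with non-instantaneous impulses under a smallness condition on the Lipschitz constants. We determine when this condition can be removed for the Schr\"odinger equation on $\R^d$, controlled from a nonempty periodic open set that is not dense. For a nonnegative memory kernel $\kappa$, the system is totally controllable for every nonlinearity that is Lipschitz in the $L^1$ norm of the history if and only if $\int_0\log\kappa([0,t])\,dt=-\infty$. When the integral converges, controllability is destroyed by a Lipschitz nonlinearity of arbitrarily small supremum norm, which is time dependent and nonlocal in space. If the control set also meets every straight line, a truncated logarithmic integral bounds the critical Lipschitz constant from both sides. The positive results rest on observability inequalities with a weight in time that are governed by the integral of the logarithm of the weight.
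\end{abstract}
\maketitle

\section{Introduction}

Some evolution processes are interrupted by external actions that last for a positive time. Hern\'andez and O'Regan \cite{HO} modelled them by equations with non-instantaneous impulses, and Fe\v{c}kan and Wang \cite{FW} gave the form of the impulse condition used below. For such a system one may ask for a control that reaches a prescribed state at the end of every interval between impulses. This property is called total controllability, see \cite{CK,KSAD}.

In \cite{KSAD}, Kumar et al.\ established total controllability of delay equations and of integro-differential equations in Hilbert spaces. They assume that the Gramians are invertible, that the nonlinearity and the impulses are bounded and Lipschitz, and that the Lipschitz constants are small. For a memory kernel of total mass $\kappa_b$ and a nonlinearity with Lipschitz constant $L$, their Theorem 4.1 requires in particular
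\begin{equation}\label{old}
\Big(1+\frac{M^2K^2b}{\delta^0}\Big)\frac{KL\kappa_b\,b^2}{\beta}<1 .
\end{equation}
Here $K$ and $M$ bound the semigroup and the control operator, $\delta^0$ is a lower bound for the first Gramian, $b$ is the final time and $\beta$ is the delay. In the abstract theory, smallness is usually avoided by a compactness assumption (cf.\ \cite{MPT,Se}). No such assumption is made in \cite{KSAD} or here.

We examine \eqref{old} for the Schr\"odinger equation, whose linear theory is well developed. Observability from arbitrary open subsets of flat tori goes back to Jaffard \cite{Ja}; see also Anantharaman and Maci\`a \cite{AM}. T\"aufer \cite{Ta} treated periodic open subsets of $\R^d$, and Burq and Zhu \cite{BZ1,BZ2} studied rough observation sets and measurable sets of times. Miller \cite{Mi1,Mi2} showed that, under geometric control, controls acting in a short time $\tau$ have cost of order $e^{C/\tau}$. Recently, Zhang and Li \cite{ZL} obtained exact controllability for pointwise nonlinearities with any Lipschitz constant, on intervals and on domains admitting a convex phase. Their Carleman method does not address the spatially nonlocal nonlinearities allowed in \cite{KSAD}. For parabolic equations, nonlocal terms have been studied under the assumption that the kernel decays like $e^{-C/t}$ at the ends of the time interval; see \cite{BH} and the survey \cite{CCEM}, which also points out a gap in \cite{BH}. We know of no earlier necessary and sufficient condition on a memory kernel for removing the smallness assumption.

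This article gives such a condition. We consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(\theta)&=Ax(\theta)+Bu(\theta)+\int_{[0,\theta]}q(\theta-s,x_{\theta-s})\,\kappa(ds),
&&\theta\in(\lambda_j,\theta_{j+1}),\ 0\le j\le N,\\
x(\theta)&=\nu_j(\theta,x(\theta_j^-)),&&\theta\in(\theta_j,\lambda_j],\ 1\le j\le N,\\
x(\theta)&=\phi(\theta),&&\theta\in[-\beta,0],
\end{aligned}
\right.
\end{equation}
where $0=\lambda_0<\theta_1<\lambda_1<\dots<\lambda_N<\theta_{N+1}=b$, $N\ge0$, $x_\theta=x(\theta+\cdot)|_{[-\beta,0]}$, and $\kappa$ is a finite real Borel measure on $J=[0,b]$. An absolutely continuous $\kappa$ gives the integro-differential system of \cite{KSAD}. The Dirac mass at $0$ gives their delay system with zero nonlocal initial term.

Let $A=i\Delta$ on $L^2(\R^d)$ and $B=1_\omega$, where $\omega$ is open, periodic, nonempty and not dense, and let $\kappa\ge0$. We prove that \eqref{sys} is totally controllable for \emph{every} Lipschitz $q$ if and only if
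\begin{equation}\label{log}
\int_0^b\log|\kappa|([0,t])\,dt=-\infty
\end{equation}
(Theorem \ref{main}). The criterion is the same if $q$ is required to be bounded, as in \cite{KSAD}. The threshold is not the decay $e^{-C/t}$ that the cost of fast controls suggests: the kernel with density $\exp(-1/(t\log^a(e+1/t)))$, $a>0$, satisfies \eqref{log} exactly when $a\le1$. If $\omega$ meets every line, we also find the quantity that replaces the left side of \eqref{old} when \eqref{log} fails. It is the integral $I(L)$ defined in \eqref{I}. Total controllability holds when $I(L)$ is large, and it can fail, at a fixed multiple of $L$, when $I(L)$ is small.

Several of our tools are classical. Weights in time are standard in control theory \cite{FI}. The logarithmic integral comes from the theory of Hardy spaces and quasianalytic classes \cite{Ko}, and boundary uniqueness for holomorphic functions also enters \cite{BZ1}. Lemma \ref{extract} is an elementary form of the decomposition by resonant subspaces in \cite{AM}. The counterexample uses the infinite convolutions of Ingham \cite{In}, together with the known fact that a nonlocal term can hide a solution from the control region (see the example attributed to P.~G\'erard in \cite{BH}).

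Section \ref{pre} contains notation and assumptions. Section \ref{abs} proves an abstract criterion based on a weighted Gramian, and Section \ref{sch} verifies it for the Schr\"odinger equation. Section \ref{neg} constructs the counterexample and states the equivalence. The last section treats specific kernels.

\section{Preliminaries}\label{pre}

Let $\X$ and $\U$ be Hilbert spaces, with inner products linear in the first variable. The history space is $D=L^1(-\beta,0;\X)$ with the norm
\[
\|f\|_D=\frac1\beta\int_{-\beta}^0\|f(s)\|\,ds .
\]
This is the norm of \cite{KSAD}; we work in the completion, to which Lipschitz maps extend. The initial function $\phi$ is piecewise continuous.

\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H1)] $A$ generates a $C_0$-semigroup with $\|\T(t)\|\le K$ on $J$, and $B\in\mathcal L(\U;\X)$ has norm $M$.
\item[(H2)] $q:J\times D\to\X$ is continuous, and there is $L>0$ such that $\|q(\theta,f)-q(\theta,g)\|\le L\|f-g\|_D$ for all $\theta,f,g$.
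\item[(H3)] For every $\zeta\in\X$, the function $\nu_j(\cdot,\zeta)$ is continuous on $[\theta_j,\lambda_j]$.
\end{enumerate}
\end{Ass}

Nothing is assumed about the dependence of the impulses on the state. We write $F_x(\theta)$ for the integral term in \eqref{sys}. If $x$ is piecewise continuous, then $s\mapsto q(s,x_s)$ is continuous, so $F_x$ is bounded and measurable.

\begin{definition}
A piecewise continuous $x:[-\beta,b]\to\X$ is a \emph{mild solution} of \eqref{sys} if it satisfies the last two lines of \eqref{sys} and
\[
x(\theta)=\T(\theta-\lambda_j)x(\lambda_j)+\int_{\lambda_j}^\theta\T(\theta-s)[Bu(s)+F_x(s)]\,ds,\qquad \theta\in[\lambda_j,\theta_{j+1}],\ 0\le j\le N.
\]
\end{definition}

\begin{definition}
A tuple $(\zeta_0,\dots,\zeta_N)\in\X^{N+1}$ is \emph{attainable} from $\phi$ if some $u\in L^2(J;\U)$ gives $x(\theta_{j+1})=\zeta_j$ for all $j$. The system is \emph{totally controllable} if every tuple is attainable from every $\phi$.
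\end{definition}

Put $\ell=\min_j(\theta_{j+1}-\lambda_j)$ and
\begin{equation}\label{I}
\kappa_1(t)=|\kappa|([0,t]),\qquad m(t)=\frac1\beta\int_{(t-\beta)_+}^t\kappa_1(s)\,ds,\qquad
I(L)=\int_0^\ell\log_+\frac1{Lm(t)}\,dt .
\end{equation}
The function $m$ is continuous and nondecreasing, and $m(0)=0$. For small $t$ we have
\begin{equation}\label{mk}
\frac t{2\beta}\,\kappa_1(t/2)\le m(t)\le\kappa_1(t).
\end{equation}
Hence, if \eqref{log} holds, then $\int_0^\tau\log m=-\infty$ for every $\tau\in(0,b]$. If \eqref{log} fails, then $I(L)$ is finite and tends to $0$ as $L\to\infty$.

Suppose that $x$ and $\tilde x$ agree on $[-\beta,a]$, where $a\ge0$. Two applications of Fubini's theorem give
\begin{equation}\label{volt}
\begin{aligned}
\int_a^\theta\|F_x(s)-F_{\tilde x}(s)\|\,ds
&\le L\int_a^\theta\kappa_1(\theta-s)\|x_s-\tilde x_s\|_D\,ds\\
&=L\int_a^\theta m(\theta-s)\|x(s)-\tilde x(s)\|\,ds .
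\end{aligned}
\end{equation}
By \eqref{volt}, Picard iteration converges on each successive interval $[\lambda_j,\theta_{j+1}]$. So every control produces exactly one mild solution.

We shall use two published results. A measurable set $E\subset\R^k$ is \emph{thick} if $|E\cap Q|$ is bounded below by a positive constant as $Q$ runs over all translates of some cube.

\begin{theorem}[Kovrijkine \cite{Kv}]\label{kov}
If $E\subset\R^k$ is thick, there is $C$ such that $\|g\|_{L^2(\R^k)}\le e^{C(1+\Lambda)}\|g\|_{L^2(E)}$ for all $\Lambda>0$ and all $g\in L^2(\R^k)$ with $\hat g$ supported in $\{|\xi|\le\Lambda\}$.
\end{theorem}

\begin{theorem}[Poisson--Jensen inequality, see {\cite[Chapter III]{Ko}}]\label{pj}
If $f$ is bounded and continuous on $\{\operatorname{Im}t\ge0\}$ and holomorphic in the interior, then for $\tau>0$
\[
\log|f(i\tau)|\le\frac1\pi\int_\R\frac{\tau}{t^2+\tau^2}\log|f(t)|\,dt .
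\]
\end{theorem}

\section{Total Controllability}\label{abs}

In this section we apply the Banach fixed point theorem, as in \cite{KSAD}, but on one interval at a time and with a weighted Gramian. For a bounded measurable $\rho\ge0$ on $[0,\tau]$, let
\[
\Gamma_\rho=\int_0^\tau\rho(t)\,\T(t)BB^*\T(t)^*\,dt .
\]

\begin{theorem}\label{crit}
Assume (H1)--(H3), and put $v=Lm$ and $C_*=K^2Mbe^{Kb}$. Suppose that there are $\tau\in(0,\ell]$, $\gamma>0$ and a bounded measurable $\rho\ge0$ such that
\begin{equation}\label{cond}
v(\tau)\le1,\qquad \Gamma_\rho\ge\gamma\,\mathrm{Id},\qquad C_*^2\int_0^\tau\rho v^2\,dt<\gamma .
\end{equation}
Then the system \eqref{sys} is totally controllable.
\end{theorem}

\begin{proof}
Suppose that $u$ has been chosen on $[0,\lambda_j]$. Later values of $u$ do not affect $x$ on $[-\beta,\lambda_j]$. It therefore suffices to extend $u$ to $[0,\theta_{j+1}]$ so that $x(\theta_{j+1})=\zeta_j$.

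\textbf{Step 1:} Let $a=\theta_{j+1}-\tau$. For $h\in\X$, put $u_h=0$ on $(\lambda_j,a)$ and
\[
u_h(\theta_{j+1}-t)=\rho(t)B^*\T(t)^*\Gamma_\rho^{-1}h,\qquad 0\le t<\tau .
\]
The corresponding solution satisfies $x^h(\theta_{j+1})=h+\mathcal N(h)$, where
\[
\mathcal N(h)=\T(\theta_{j+1}-\lambda_j)x(\lambda_j)+\int_{\lambda_j}^{\theta_{j+1}}\T(\theta_{j+1}-s)F_{x^h}(s)\,ds .
\]

\textbf{Step 2:} Take $h,h'\in\X$ and put $\delta(\theta)=\|x^h(\theta)-x^{h'}(\theta)\|$ and $Y(\theta)=\int_a^\theta\|u_h-u_{h'}\|\,ds$. Then $\delta=0$ up to time $a$. By \eqref{volt} and $v(\tau)\le1$, we have
\[
\delta(\theta)\le KMY(\theta)+K\int_a^\theta\delta(s)\,ds,\qquad a\le\theta\le\theta_{j+1}.
\]
Gronwall's inequality gives $\delta\le KMe^{Kb}Y$.

\textbf{Step 3:} Let $z=\Gamma_\rho^{-1}(h-h')$. We use in turn \eqref{volt}, Fubini's theorem with $\int_0^tv\le bv(t)$, and the Cauchy--Schwarz inequality:
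\begin{align*}
\|\mathcal N(h)-\mathcal N(h')\|
&\le K^2Me^{Kb}\int_a^{\theta_{j+1}}v(\theta_{j+1}-s)Y(s)\,ds\\
&\le C_*\int_0^\tau v(t)\rho(t)\|B^*\T(t)^*z\|\,dt
\le C_*\Big(\int_0^\tau\rho v^2\Big)^{1/2}\langle\Gamma_\rho z,z\rangle^{1/2}.
\end{align*}
Since $\langle\Gamma_\rho z,z\rangle\le\gamma^{-1}\|h-h'\|^2$, condition \eqref{cond} makes $\mathcal N$ a contraction. The fixed point of $h\mapsto\zeta_j-\mathcal N(h)$ gives the required control.
\end{proof}

\section{Total Controllability of the Schr\"odinger Equation}\label{sch}

From now on we make the following assumption.
\begin{enumerate}
\item[(S)] $\X=\U=L^2(\R^d;\mathbb C)$, $A=i\Delta$, and $B$ is multiplication by $1_\omega$, where $\omega\subset\R^d$ is nonempty, open and $2\pi\Z^d$-periodic.
\end{enumerate}
Thus $K=M=1$. Some statements also use the following geometric control condition, which is automatic for $d=1$.
\begin{enumerate}
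\item[(G)] Every straight line meets $\omega$.
\end{enumerate}

The space variable is $y$ and the frequency is $\xi$. We write $S(t)=\T(t)^*$ for the Fourier multiplier $e^{it|\xi|^2}$, and $\Pi\{\cdots\}$ for the Fourier multiplier given by the indicator of the set $\{\cdots\}$. Note that
\[
\langle\Gamma_\rho z,z\rangle=\int_0^\tau\rho(t)\|1_\omega S(t)z\|^2dt .
\]
Fix a continuous periodic function $\chi$ with $0\le\chi\le1_\omega$ and $\chi>0$ on $\omega$.

A subspace $V\subset\R^d$ is \emph{rational} if it is spanned by integer vectors; this includes $V=\{0\}$. In that case $V^\perp/(V^\perp\cap2\pi\Z^d)$ is a compact torus. For a continuous periodic function $a$, let $a_V(y)$ be the mean of $a(y+\cdot)$ over this torus. For $k\in\Z^d$, this operation fixes $e^{ik\cdot y}$ if $k\in V$ and annihilates it otherwise. Let $P_V$ be the orthogonal projection onto $V$. For $\operatorname{Im}t\ge0$, let $S_V(t)$ be the multiplier $e^{it|P_V\xi|^2}$.

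\begin{lemma}\label{hardy}
Let $V$ be rational and $R>0$. There is $C=C(\omega,b,V,R)>0$ with the following property. If $0<\tau\le b$ and $\|\Pi\{\tau|P_V\xi|\le R\}w\|\ge\|w\|/2$, then every bounded measurable $\rho\ge1$ satisfies
\[
\frac1\tau\int_0^\tau\rho(t)\|\chi_V^{1/2}S_V(t)w\|^2dt\ge\|w\|^2\exp\Big(\frac1\tau\Big(\int_0^\tau\log\rho\,dt-C\Big)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} We first show that there is $C_1>0$ such that
\begin{equation}\label{spec}
\|g\|\le e^{C_1(1+\Lambda)}\|\chi_V^{1/2}g\|\quad\text{whenever }\operatorname{supp}\hat g\subset\{|P_V\xi|\le\Lambda\}.
\end{equation}
For $V=\{0\}$ this is clear, since $\chi_V$ is a positive constant. Otherwise, take $\varepsilon>0$ so small that $E=\{\chi_V>\varepsilon\}$ is nonempty. The set $E$ is open and periodic, so every ball of some fixed large radius contains a ball of some fixed small radius lying in $E$. Since $E+V^\perp=E$, projection shows that the same is true of $E\cap V$ in $V$. Thus $E\cap V$ is thick in $V$. We apply Theorem \ref{kov} on almost every translate of $V$ and integrate over $V^\perp$ to obtain \eqref{spec}.

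\textbf{Step 2:} Let $\|w\|=1$ and $f(t)=\chi_V^{1/2}S_V(t)w$. Choose $R_1\ge R$ with
\[
R_1^2\ge C_1(b+R_1)+R^2+b\log4 .
\]
Split $S_V(i\tau)w$ at the frequency $|P_V\xi|=R_1/\tau$. The low part has norm at least $\frac12e^{-R^2/\tau}$, and the high part has norm at most $e^{-R_1^2/\tau}$. By \eqref{spec} and $\tau\le b$,
\[
\|f(i\tau)\|\ge\tfrac12e^{-(C_1(b+R_1)+R^2)/\tau}-e^{-R_1^2/\tau}\ge e^{-R_1^2/\tau}.
\]

\textbf{Step 3:} The function $f$ is continuous on the closed upper half-plane, holomorphic inside, and bounded by $1$. Apply Theorem \ref{pj} to $\langle f(t),f(i\tau)\rangle/\|f(i\tau)\|$. As $\log\|f\|\le0$, we get
\[
-\frac{R_1^2}\tau\le\frac1\pi\int_\R\frac{\tau\log\|f(t)\|}{t^2+\tau^2}\,dt\le\frac1{2\pi\tau}\int_0^\tau\log\|f(t)\|\,dt .
\]
Hence $\int_0^\tau\log\|f\|^2\,dt\ge-4\pi R_1^2$. The inequality between the arithmetic and geometric means of $\rho\|f\|^2$ proves the lemma with $C=4\pi R_1^2$.
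\end{proof}

The next lemma reduces arbitrary sequences of data to the situation of Lemma \ref{hardy}. Let numbers $\tau_n\in(0,b]$ be given. We call a bounded sequence $(f_n)$ in $\X$ \emph{$V$-tight} if
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\|\Pi\{\tau_n|P_V\xi|>R\}f_n\|=0,
\]
and \emph{$V$-escaping} if $\|\Pi\{\tau_n|P_V\xi|\le R\}f_n\|\to0$ for every $R$.

\begin{lemma}\label{extract}
Let $\tau_n\in(0,b]$ and $\|z_n\|=1$. Along a subsequence, there are a rational subspace $V$ and a $V$-tight sequence $(w_n)$ with $\|w_n\|^2\to\mu>0$ such that, for each nonnegative $\sigma\in L^\infty(0,1)$,
\begin{equation}\label{ext}
\int_0^1\sigma(s)\|1_\omega S(\tau_ns)z_n\|^2ds\ge\int_0^1\sigma(s)\|\chi_V^{1/2}S_V(\tau_ns)w_n\|^2ds-o(1).
\end{equation}
If $\|\Pi\{\tau_n|\xi|\le n\}z_n\|\le1/2$ for all $n$, one can take $V\ne\R^d$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} We describe a splitting of any bounded sequence $(f_n)$ relative to any subspace $V$. Put $\mu_n(R)=\|\Pi\{\tau_n|P_V\xi|\le R\}f_n\|^2$. Along a subsequence, $\mu_n(R)$ has a limit $\mu(R)$ for every integer $R\ge1$. Let $\mu=\lim_{R\to\infty}\mu(R)$. Choose integers $R_n\to\infty$ so slowly that both $\mu_n(R_n)$ and $\mu_n(2R_n)$ tend to $\mu$, and put
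\[
f_n'=\Pi\{\tau_n|P_V\xi|\le R_n\}f_n,\qquad f_n''=f_n-f_n' .
\]
Then $(f_n')$ is $V$-tight, $\|f_n'\|^2\to\mu$, and $(f_n'')$ is $V$-escaping. Multiplication by $e^{ik\cdot y}$ changes $\tau_n|P_V\xi|$ by at most $b|k|$. So, once $R_n\ge b|k|$,
\[
|\langle e^{ik\cdot y}S(t)f_n',S(t)f_n''\rangle|\le\|f_n\|\,\big(\mu_n(2R_n)-\mu_n(R_n)\big)^{1/2}\to0 .
\]
Since $\chi$ is a uniform limit of trigonometric polynomials, we obtain, uniformly in $t$,
\begin{equation}\label{orth}
\|\chi^{1/2}S(t)f_n\|^2=\|\chi^{1/2}S(t)f_n'\|^2+\|\chi^{1/2}S(t)f_n''\|^2+o(1).
\end{equation}

\textbf{Step 2:} We choose $V$. For the first assertion, let $f_n=z_n$. For the last assertion, split $(z_n)$ relative to $\R^d$ and let $f_n=z_n''$; this sequence is $\R^d$-escaping and $\lim\|f_n\|^2\ge3/4$. In both cases $(f_n)$ is not $\{0\}$-escaping. Let $V$ be a rational subspace of largest dimension for which $(f_n)$ is not $V$-escaping. In the second case $V\ne\R^d$.

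Pass to a subsequence on which $\mu_n(R)$ is bounded away from zero for some $R$. Split it relative to $V$ and put $w_n=f_n'$. Then $\mu>0$, and \eqref{orth} gives, uniformly in $t$,
\begin{equation}\label{low}
\|1_\omega S(t)z_n\|^2\ge\|\chi^{1/2}S(t)w_n\|^2-o(1).
\end{equation}
Let $k\in\Z^d\setminus V$ and $V'=V+\R k$. By maximality $(f_n)$ is $V'$-escaping, and hence so is $(w_n)$. Now $|P_{V'}\xi|\le C(|P_V\xi|+|k\cdot\xi|)$ and $(w_n)$ is $V$-tight. Therefore
\begin{equation}\label{esc}
\|\Pi\{\tau_n|k\cdot\xi|\le R\}w_n\|\to0\quad\text{for every }R .
\end{equation}

\textbf{Step 3:} Put $\tilde\sigma(\eta)=\int_0^1\sigma(s)e^{-is\eta}ds$. For $k\in\Z^d$, Plancherel's theorem gives
\[
\int_0^1\sigma(s)\langle e^{ik\cdot y}S(\tau_ns)w_n,S(\tau_ns)w_n\rangle\,ds
=\int_{\R^d}\tilde\sigma\big(\tau_n(2k\cdot\xi+|k|^2)\big)\hat w_n(\xi)\overline{\hat w_n(\xi+k)}\,d\xi .
\]
If $k\in V$, the same formula holds with $S_V$ in place of $S$. If $k\notin V$, the right side tends to zero by \eqref{esc}, because $\tilde\sigma$ is bounded and vanishes at infinity. Thus
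\[
\int_0^1\sigma(s)\big[\langle aS(\tau_ns)w_n,S(\tau_ns)w_n\rangle-\langle a_VS_V(\tau_ns)w_n,S_V(\tau_ns)w_n\rangle\big]ds\to0
\]
for every trigonometric polynomial $a$, and by uniform approximation for $a=\chi$. Together with \eqref{low}, this proves \eqref{ext}.
\end{proof}

We can now prove the weighted observability inequalities.

\begin{theorem}\label{obs}
Assume (S).
\begin{enumerate}
\item[(i)] Let $0<\tau\le b$, and let $1\le\rho_1\le\rho_2\le\cdots$ be bounded measurable functions with $\int_0^\tau\log\rho_n\,dt\to\infty$. Then
\[
\gamma_n:=\inf_{\|z\|=1}\int_0^\tau\rho_n(t)\|1_\omega S(t)z\|^2dt\longrightarrow\infty .
\]
\item[(ii)] Assume also (G). There are $c_0,C_0>0$, depending only on $\omega$ and $b$, such that
\[
\int_0^\tau\rho(t)\|1_\omega S(t)z\|^2dt\ge c_0\tau\|z\|^2,\qquad z\in\X,
\]
for every $\tau\in(0,b]$ and every bounded measurable $\rho\ge1$ with $\int_0^\tau\log\rho\,dt\ge C_0$.
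\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $(\gamma_n)$ is nondecreasing. If it is bounded, there are $\gamma<\infty$ and unit vectors $z_n$ with $\langle\Gamma_{\rho_n}z_n,z_n\rangle\le\gamma$. Apply Lemma \ref{extract} with $\tau_n=\tau$. By tightness there is one $R$ for which $w_n$ satisfies the hypothesis of Lemma \ref{hardy} for all large $n$. Fix $l$, use $\rho_l\le\rho_n$ for $n\ge l$, and let $n\to\infty$ in \eqref{ext} with $\sigma(s)=\rho_l(\tau s)$. This gives
\[
\gamma\ge\tau\mu\exp\Big(\frac1\tau\Big(\int_0^\tau\log\rho_l\,dt-C\Big)\Big),
\]
where $\mu$ and $C$ do not depend on $l$. Letting $l\to\infty$ gives a contradiction.

(ii) We claim that there are $R>0$ and $c_0\in(0,1]$ such that, for $\tau\in(0,b]$ and $\|z\|=1$,
\[
\|\Pi\{\tau|\xi|\le R\}z\|\le\tfrac12\quad\Longrightarrow\quad\frac1\tau\int_0^\tau\|1_\omega S(t)z\|^2dt\ge c_0 .
\]
If not, choose $\tau_n$ and $z_n$ violating this with $R=n$ and $c_0=1/n$. Lemma \ref{extract} with $\sigma=1$ gives $V\ne\R^d$ and $\mu\min\chi_V\le0$. But every set $y+V^\perp$ contains a line, and so meets $\omega$. Hence the continuous periodic function $\chi_V$ is everywhere positive, a contradiction.

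Since $\rho\ge1$, the claim proves (ii) for the unit vectors to which it applies. For all others we use Lemma \ref{hardy} with $V=\R^d$, and take for $C_0$ the constant of that lemma.
\end{proof}

\begin{rem}\label{gram}
With $\rho\equiv1$, the argument for (i) shows that $\langle\Gamma_1z_n,z_n\rangle$ cannot tend to zero along unit vectors. So the ordinary Gramians are invertible in every positive time, as is known from \cite{Ta}, and the Gramian hypothesis of \cite{KSAD} holds. The constant weight $\rho=e^{C_0/\tau}$ in (ii) gives the familiar bound $e^{C/\tau}$ for the cost of fast controls (cf.\ \cite{Mi2}). Part (ii) says that the total $C_0$ of $\log\rho$ may be distributed over $[0,\tau]$ in any way.
\end{rem}

\begin{theorem}\label{pos}
Assume (S), (H2) and (H3). The kernel $\kappa$ may change sign.
\begin{enumerate}
\item[(i)] If \eqref{log} holds, then \eqref{sys} is totally controllable, whatever the value of $L$.
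\item[(ii)] If (G) holds, there is $C_2=C_2(\omega,b)$ such that \eqref{sys} is totally controllable whenever $I(L)>C_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify \eqref{cond} for $v=Lm$.

(i) Choose $\tau\in(0,\ell]$ with $v(\tau)\le1$, and put $\rho_n=\min\{v^{-2},n\}$. By \eqref{log} we have $\int_0^\tau\log\rho_n\to\infty$, so $\gamma_n\to\infty$ by Theorem \ref{obs}(i). On the other hand $\int_0^\tau\rho_nv^2\le\tau$. Hence \eqref{cond} holds for large $n$.

(ii) Fix $\varepsilon\in(0,1)$ with $C_*^2\varepsilon^2<c_0$, and put $C_2=C_0/2+b\log(1/\varepsilon)$. Let $\tau$ be the largest $t\le\ell$ with $v(t)\le\varepsilon$, and let $\rho_n=\min\{\varepsilon^2v^{-2},n\}$. Then $\tau>0$, $\rho_n\ge1$ on $[0,\tau]$, and
\[
\lim_{n\to\infty}\int_0^\tau\log\rho_n\,dt=2\int_0^\ell\log_+\frac\varepsilon v\,dt\ge2I(L)-2b\log\frac1\varepsilon>C_0 .
\]
For large $n$, Theorem \ref{obs}(ii) gives $\Gamma_{\rho_n}\ge c_0\tau\,\mathrm{Id}$. Finally $C_*^2\int_0^\tau\rho_nv^2\le C_*^2\varepsilon^2\tau<c_0\tau$.
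\end{proof}

\section{Lack of Total Controllability}\label{neg}

In this section we assume (S) and that $\omega$ is not dense. After a translation, there is $r\in(0,\pi/16)$ such that the cube $Q=(-16r,16r)^d$ does not meet $\omega$. Fix $\psi\in C_c^\infty(Q)$ with $0\le\psi\le1$ and $\psi=1$ on $[-15r,15r]^d$. We first construct an approximate solution of the adjoint equation which stays inside $Q$.

\begin{lemma}\label{curve}
There is $C_3$, depending only on $r$, $d$ and $\psi$, with the following property. Let $v$ be continuous and nondecreasing on $[0,\ell]$, with $v(0)=0$ and $\int_0^\ell\log_+(1/v)\,dt\le r^2$. Then there is a continuous, piecewise $C^1$ curve $p:[0,\ell]\to H^2(\R^d)$ such that every $p(t)$ is supported in $Q$ and
\[
\operatorname{Re}\langle\psi,p(t)\rangle\ge\tfrac12\ \text{ for all }t,\qquad \|p'(t)+i\Delta p(t)\|\le C_3v(t)\ \text{ for almost all }t .
\]
\end{lemma}

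\begin{proof}
\textbf{Step 1:} The hypotheses imply that $v(t)>0$ for $t>0$. For $k\ge1$, let $t_k>0$ be the length of the interval $\{v\le e^{-k}\}$. The sequence $(t_k)$ is nonincreasing, and
\[
\sum_{k\ge1}t_k=\int_0^\ell\lfloor\log_+(1/v)\rfloor\,dt\le r^2 .
\]
In particular $kt_k\le r^2$. Put $a_k=t_k/r$, and let $\mu$ be the infinite convolution of the uniform probability measures on the cubes $[-a_k,a_k]^d$. It is a probability measure on $[-r,r]^d$, and
\[
\Big|\int e^{-iy\cdot\xi}\mu(dy)\Big|\le\prod_{l=1}^j\Big|\frac{\sin(a_l\xi_1)}{a_l\xi_1}\Big|\le(a_k|\xi_1|)^{-j},\qquad 0\le j\le k .
\]
Fix a real $\varphi\in C_c^\infty((-r,r)^d)$ with integral $1$, and let $f$ be $\varphi$ or one of its first derivatives. Then $f*\mu$ is supported in $[-2r,2r]^d$, and $\|\partial_1^j(f*\mu)\|\le a_k^{-j}\|f\|$ for $0\le j\le k$.

\textbf{Step 2:} On the Fourier side one checks that $y_1S(t)=S(t)(y_1+2it\partial_1)$. By induction on $k$,
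\[
(y_1+2it\partial_1)^k=\sum_{l_1+l_2+2l_3=k}\frac{k!}{l_1!\,l_2!\,l_3!}\,(it)^{l_3}\,y_1^{l_1}(2it\partial_1)^{l_2}.
\]
Since $(2l_3)!/l_3!\le k^{l_3}$, the multinomial theorem gives, for $0\le t\le t_k$,
\[
\|y_1^kS(t)(f*\mu)\|\le\Big(2r+\frac{2t}{a_k}+\sqrt{kt}\Big)^k\|f\|\le(5r)^k\|f\| .
\]
The same bound holds for every coordinate. Therefore
\begin{equation}\label{tail}
\|S(t)(f*\mu)\|_{L^2(\R^d\setminus[-15r,15r]^d)}\le\sqrt d\,3^{-k}\|f\|,\qquad 0\le t\le t_k .
\end{equation}

\textbf{Step 3:} Let $z=\varphi*\mu$ and $\tilde p(t)=\psi S(t)z$. Then
\[
\tilde p'+i\Delta\tilde p=2i\nabla\psi\cdot S(t)\nabla z+i(\Delta\psi)S(t)z .
\]
The norm of this expression is at most $C$ for all $t$, and by \eqref{tail} at most $Ce^{-k}$ for $t\le t_k$. Here $C$ does not depend on $v$. If $0<v(t)\le e^{-1}$, take $k=\lfloor\log(1/v(t))\rfloor$; then $t\le t_k$ and $e^{-k}\le ev(t)$. It follows that $\|\tilde p'+i\Delta\tilde p\|\le Cev(t)$ for all $t\in(0,\ell]$.

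Next, $\langle\psi,\tilde p(0)\rangle=\int z=1$ and $\|S(t)z-z\|\le t\|\Delta\varphi\|$. So $\operatorname{Re}\langle\psi,\tilde p(t)\rangle\ge1/2$ for $t\le t_*:=(2\|\psi\|\|\Delta\varphi\|)^{-1}$. Define $p(t)=\tilde p(\min\{t,t_*\})$. It remains to consider $t_*<t\le\ell$. There
\[
\|p'+i\Delta p\|=\|\Delta\tilde p(t_*)\|\le C'\|\varphi\|_{H^2},
\]
with $C'$ depending only on $\psi$. Moreover $t_*\log_+(1/v(t_*))\le r^2$, so $v(t)\ge e^{-r^2/t_*}$. This proves the required bound for these $t$ as well.
\end{proof}

To make the nonlinearity bounded, we use a truncation that leaves remote coordinates unchanged.

\begin{lemma}\label{trunc}
For every $\varepsilon>0$ there is a $3$-Lipschitz map $\Phi:\ell^2(\mathbb N)\to\ell^2(\mathbb N)$ with $\Phi(0)=0$ and $\|\Phi\|\le2\varepsilon$ that has the following property. For each compact set $\mathcal K$ there is $k_0$ such that $\Phi(c)_k=c_k$ for all $c\in\mathcal K$ and $k\ge k_0$.
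\end{lemma}

\begin{proof}
Let $R_k(c)=(\sum_{l\ge k}|c_l|^2)^{1/2}$ and $\vartheta(s)=\min\{1,(2-s/\varepsilon)_+\}$. Define $\Phi(c)_k=\vartheta(R_k(c))\,c_k$. Let $k(c)$ be the first index with $R_k(c)<2\varepsilon$. Then $\Phi(c)_k=0$ for $k<k(c)$, so $\|\Phi(c)\|\le2\varepsilon$.

Suppose that $k(c)\le k(c')$. Both $\Phi(c)_k$ and $\Phi(c')_k$ vanish for $k<k(c)$. For the other indices, $|R_k(c)-R_k(c')|\le\|c-c'\|$ gives
\[
|\Phi(c)_k-\Phi(c')_k|\le\varepsilon^{-1}|c_k|\,\|c-c'\|+|c_k-c_k'| .
\]
Taking the $\ell^2$ norm over $k\ge k(c)$ gives the Lipschitz constant $3$. The last assertion holds because $R_k\to0$ uniformly on compact sets.
\end{proof}

\begin{theorem}\label{counter}
Assume (S), with $\omega$ not dense, and let $\kappa\ge0$. There are $c_1,C_4>0$, depending only on $\omega$, with the following property. If $I(L)\le c_1$, then for every $\varepsilon>0$ there is a continuous $q:J\times D\to\X$ satisfying
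\[
\|q(\theta,f)\|\le\varepsilon,\qquad \|q(\theta,f)-q(\theta,g)\|\le C_4L\|f-g\|_D,
\]
such that, for every $\phi$ and all impulses satisfying (H3), the tuples that are not attainable are dense in $\X^{N+1}$.
\end{theorem}

\begin{proof}
Take $c_1=r^2$, and let $p$ be the curve of Lemma \ref{curve} for $v=Lm$. Put $g=p'+i\Delta p$. For $k\ge1$, let $p_k$, $g_k$, $\psi_k$ be the translates of $p$, $g$, $\psi$ by $(2\pi k,0,\dots,0)$. For different $k$ they are supported in disjoint cubes, none of which meets $\omega$. Choose $j$ with $\theta_{j+1}-\lambda_j=\ell$, and write $\lambda=\lambda_j$ and $\theta_*=\theta_{j+1}$.

\textbf{Step 1:} We define $q$. For $t\in[0,\ell]$, put
\[
h(t)=\langle\psi,p(t)\rangle,\qquad h_1(t)=\int_{[0,t]}h(t-s)\,\kappa(ds),\qquad h_2(t)=\frac1\beta\int_{(t-\beta)_+}^th_1(s)\,ds .
\]
Since $\kappa\ge0$ and $\operatorname{Re}h\ge1/2$, we have $|h_2(t)|\ge m(t)/2>0$ for $t>0$. Define operators $W(\sigma):\X\to\ell^2(\mathbb N)$ by
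\[
(W(\sigma)z)_k=\frac{\langle z,g_k(\theta_*-\sigma)\rangle}{h_2(\theta_*-\sigma)},\qquad\lambda<\sigma<\theta_*,
\]
and $W(\sigma)=0$ for all other real $\sigma$. By disjointness of the supports and Lemma \ref{curve}, $\|W(\sigma)\|\le2C_3L$ almost everywhere. For $s\in J$ and $f\in D$, let
\[
G(s)f=\frac1\beta\int_{s-\beta}^sW(\sigma)f(\sigma-s)\,d\sigma,\qquad q(s,f)=\sum_{k\ge1}\Phi(G(s)f)_k\,\psi_k ,
\]
where $\Phi$ is the map of Lemma \ref{trunc} with $\varepsilon/(2\|\psi\|)$ in place of $\varepsilon$. We have $\|G(s)f\|\le2C_3L\|f\|_D$. The map $s\mapsto G(s)f$ is continuous, because translations are continuous in $L^1$. Hence $q$ is continuous and has the stated bounds with $C_4=6C_3\|\psi\|$. Also $q(s,\cdot)=0$ for $s\le\lambda$.

\textbf{Step 2:} Let $x$ be the mild solution for any control, and put $c(s)=\Phi(G(s)x_s)$. We test the equation on $[\lambda,\theta_*]$ against $p_k(\theta_*-s)$, which is continuous and piecewise $C^1$ with values in $H^2(\R^d)$, the domain of $A^*=-i\Delta$. Since $B^*p_k=0$, we obtain
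\begin{equation}\label{test}
\langle x(\theta_*),p_k(0)\rangle-\langle x(\lambda),p_k(\ell)\rangle
=\int_\lambda^{\theta_*}\big[\langle F_x(s),p_k(\theta_*-s)\rangle-\langle x(s),g_k(\theta_*-s)\rangle\big]ds .
\end{equation}
The set $\{G(s)x_s:s\in[\lambda,\theta_*]\}$ is compact. So there is $k_0$, depending on $x$, such that $c_k(s)=(G(s)x_s)_k$ for all $k\ge k_0$ and all such $s$. Moreover $\langle q(s,x_s),p_k(t)\rangle=c_k(s)h(t)$. For $k\ge k_0$, two applications of Fubini's theorem give
\begin{align*}
\int_\lambda^{\theta_*}\langle F_x(s),p_k(\theta_*-s)\rangle\,ds
&=\int_\lambda^{\theta_*}h_1(\theta_*-s)\,c_k(s)\,ds\\
&=\int_\lambda^{\theta_*}h_2(\theta_*-\sigma)\,(W(\sigma)x(\sigma))_k\,d\sigma\\
&=\int_\lambda^{\theta_*}\langle x(\sigma),g_k(\theta_*-\sigma)\rangle\,d\sigma .
\end{align*}
Thus the right side of \eqref{test} vanishes, and every trajectory satisfies
\begin{equation}\label{obst}
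\langle x(\theta_*),p_k(0)\rangle=\langle x(\lambda),p_k(\ell)\rangle\quad\text{for all large }k .
\end{equation}

\textbf{Step 3:} Fix a tuple, and replace its entry $\zeta_j$ by $\zeta_j+s\sum_k2^{-k}\psi_k$, where $s\in\mathbb C$. A trajectory that attains the new tuple has $x(\lambda)=\phi(0)$ if $j=0$, and $x(\lambda)=\nu_j(\lambda_j,\zeta_{j-1})$ if $j\ge1$. So the right side of \eqref{obst} does not depend on $s$. The left side equals $\langle\zeta_j,p_k(0)\rangle+s2^{-k}h(0)$, and $h(0)\ne0$. Hence at most one value of $s$ gives an attainable tuple.
\end{proof}

Combining the last two sections gives our main result.

\begin{theorem}\label{main}
Assume (S) and (H3), with $\omega$ not dense, and let $\kappa\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\int_0^b\log\kappa([0,t])\,dt=-\infty$.
\item[(b)] The system \eqref{sys} is totally controllable for every $q$ satisfying (H2), with any $L$.
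\item[(c)] The system \eqref{sys} is totally controllable for every bounded $q$ satisfying (H2), with any $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{pos}(i) shows that (a) implies (b), and (b) contains (c). If (a) fails, then $I(L)\le c_1$ for large $L$, and Theorem \ref{counter} shows that (c) fails.
\end{proof}

\begin{rem}
The nonlinearity of Theorem \ref{counter} depends on time and is nonlocal in space. Both features are permitted in \cite{KSAD}. We do not claim that \eqref{log} is necessary for nonlinearities acting pointwise in space, or for kernels that change sign.
\end{rem}

\section{Application}

\begin{Ex}
Consider \eqref{sys} under (S) and (H3), with $\omega$ not dense. Let $L_*\in[0,\infty]$ be the supremum of those $L$ for which the system is totally controllable for every bounded $q$ satisfying (H2). Theorem \ref{main} says that $L_*=\infty$ exactly when \eqref{log} holds. Under (G), Theorems \ref{pos}(ii) and \ref{counter} give
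\begin{equation}\label{two}
\sup\{L:I(L)>C_2\}\le L_*\le C_4\sup\{L:I(L)>c_1\},
\end{equation}
where the constants depend only on $\omega$ and $b$. We consider three families of kernels.
\end{Ex}

\noindent\textbf{Case 1:} Let $\kappa(ds)=s\,ds$, which is the kernel in the example of \cite{KSAD}, or let $\kappa$ be the Dirac mass at $0$. The integral in \eqref{log} converges, so $L_*<\infty$. Take zero impulses and the nonlinearity of Theorem \ref{counter}. By Remark \ref{gram}, all hypotheses of \cite[Theorem 4.1]{KSAD}, respectively \cite[Theorem 3.1]{KSAD}, hold except for the smallness condition. Hence that condition cannot be deleted from either theorem.

\medskip
\noindent\textbf{Case 2:} Let
\[
\kappa(ds)=\exp\Big(-\frac1{s\log^a(e+1/s)}\Big)\,ds,\qquad a>0 .
\]
The density $k$ is increasing near $0$, so $\frac t2k(t/2)\le\kappa_1(t)\le tk(t)$ for small $t$. It follows that $L_*=\infty$ if and only if $a\le1$.

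The variable weight in Theorem \ref{crit} is essential here. Let $z$ be the normalized Gaussian proportional to $e^{-|y|^2/(4\tau)}$. For $t\le\tau$, the function $|S(t)z|^2$ is a centred Gaussian probability density with variance at most $2\tau$ in each coordinate. Since $\omega$ misses $Q$, we get $\langle\Gamma_1z,z\rangle\le Ce^{-c/\tau}$. On the other hand $\int_0^\tau m^2=e^{-o(1/\tau)}$ as $\tau\to0$. So with a constant weight, \eqref{cond} can hold only for a bounded range of $L$, however $\tau$ is chosen.

\medskip
\noindent\textbf{Case 3:} Assume (G), and let $\kappa(ds)=\exp(-s^{-\alpha})\,ds$ with $\alpha>0$. Then $L_*=\infty$ if and only if $\alpha\ge1$. Let $\frac12\le\alpha<1$, with all other data fixed. By \eqref{mk} and the monotonicity of $m$, there is $C$ independent of $\alpha$ such that
\[
t^{-\alpha}-C\le\log\frac1{m(t)}\le Ct^{-\alpha},\qquad0<t\le\ell .
\]
For $c,s>0$ we have
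\[
\int_0^\infty(ct^{-\alpha}-s)_+\,dt=\frac\alpha{1-\alpha}\,c^{1/\alpha}s^{-(1-\alpha)/\alpha}.
\]
Hence, for $L$ above a fixed constant, $I(L)$ is comparable to $(1-\alpha)^{-1}(\log L)^{-(1-\alpha)/\alpha}$, uniformly in $\alpha$. Both sides of \eqref{two} then give
\[
\log\log L_*=\frac1{1-\alpha}\Big(\log\frac1{1-\alpha}+O(1)\Big)\qquad\text{as }\alpha\uparrow1 .
\]
For the same kernels, the range of $L$ allowed by \eqref{old} remains bounded.

\begin{thebibliography}{99}

\bibitem{AM} Anantharaman, N. and Maci\`a, F., Semiclassical measures for the Schr\"odinger equation on the torus, \emph{Journal of the European Mathematical Society}, 2014, 16(6), 1253--1288.

\bibitem{BH} Biccari, U. and Hern\'andez-Santamar\'ia, V., Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.

\bibitem{BZ1} Burq, N. and Zhu, H., Observability of Schr\"odinger propagators on tori in rough settings, arXiv:2509.23965.

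\bibitem{BZ2} Burq, N. and Zhu, H., Resolvent bounds imply observability from measurable time sets for Schr\"odinger equations, arXiv:2510.24517.

\bibitem{CCEM} Cardona, D., Chorfi, S.E., Et-tahri, F. and Maniar, L., Controllability of nonlocal partial differential equations, arXiv:2610.38933.

\bibitem{CK} Chalishajar, D.N. and Kumar, A., Total controllability of the second order semi-linear differential equation with infinite delay and non-instantaneous impulses, \emph{Mathematical and Computational Applications}, 2018, 23(3), 32.

\bibitem{FW} Fe\v{c}kan, M. and Wang, J., A general class of impulsive evolution equations, \emph{Topological Methods in Nonlinear Analysis}, 2015, 46(2), 915--933.

\bibitem{FI} Fursikov, A.V. and Imanuvilov, O.Yu., \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HO} Hern\'andez, E. and O'Regan, D., On a new class of abstract impulsive differential equations, \emph{Proceedings of the American Mathematical Society}, 2013, 141(5), 1641--1649.

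\bibitem{In} Ingham, A.E., A note on Fourier transforms, \emph{Journal of the London Mathematical Society}, 1934, 9, 29--32.

\bibitem{Ja} Jaffard, S., Contr\^ole interne exact des vibrations d'une plaque rectangulaire, \emph{Portugaliae Mathematica}, 1990, 47(4), 423--429.

\bibitem{Ko} Koosis, P., \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{Kv} Kovrijkine, O., Some results related to the Logvinenko--Sereda theorem, \emph{Proceedings of the American Mathematical Society}, 2001, 129(10), 3037--3047.

\bibitem{KSAD} Kumar, J., Singh, S., Arora, S. and Dabas, J., Total controllability of nonlocal semilinear functional evolution equations with non-instantaneous impulses, arXiv preprint, January 2022.

\bibitem{MPT} Malaguti, L., Perrotta, S. and Taddei, V., Exact controllability of infinite dimensional systems with controls of minimal norm, \emph{Topological Methods in Nonlinear Analysis}, 2019, 54(2B), 1001--1021.

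\bibitem{Mi1} Miller, L., How violent are fast controls for Schr\"odinger and plate vibrations?, \emph{Archive for Rational Mechanics and Analysis}, 2004, 172(3), 429--456.

\bibitem{Mi2} Miller, L., Controllability cost of conservative systems: resolvent condition and transmutation, \emph{Journal of Functional Analysis}, 2005, 218(2), 425--444.

\bibitem{Se} Seidman, T.I., Invariance of the reachable set under nonlinear perturbations, \emph{SIAM Journal on Control and Optimization}, 1987, 25(5), 1173--1191.

\bibitem{Ta} T\"aufer, M., Controllability of the Schr\"odinger equation on unbounded domains without geometric control condition, arXiv:2206.10204.

\bibitem{ZL} Zhang, L. and Li, X., Global exact controllability for Schr\"odinger equations with Lipschitz and logarithmic nonlinearities, arXiv:2610.27658.

\end{thebibliography}
\end{document}
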